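# Interior Point Methods without QRAM: Exact Linear Optimization with Logarithmic Dependence on the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent quantum interior point method solves dense linear optimization problems with $\tilde O(n^{1.5}L\kappa_0)$ queries to QRAM and $O(n^2L)$ classical arithmetic operations. Here $L$ is the input length, and the analysis takes every Newton system to have condition number $O(\kappa_0)$. We show that, under the same premise, the quantum computer and the factor $L$ can both be removed, and the dependence on $\kappa_0$ can be made logarithmic. Our classical algorithm returns an exact primal-dual optimal pair after $\tilde O(n^{2.367}\log(n\kappa))$ expected arithmetic operations, or $n^{2.5+o(1)}\log(n\kappa)$ deterministically. The number $\kappa$ measures conditioning at a single optimal solution and need not be known. No starting point is required. The main ingredient is an interior point method that uses $O(n\log(n\kappa))$ iterations and rank-one updates in total, however the objective is scaled.

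## 1 Introduction

We study the linear optimization (LO) problem

$$\min\{c^Tx:\ Ax=b,\ x\ge0\}\tag{P}$$

together with its dual

$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},\tag{D}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $0<m<n$. We assume that optimal solutions exist. We also assume $b\neq0$ and $c\notin\operatorname{range}(A^T)$, since otherwise $x=0$ or $s=0$ is optimal. For integer data, we use the input length of [1]:

$$L=mn+m+n+\sum_{\alpha\text{ an entry of }A,b,c}\lceil\log_2(|\alpha|+1)\rceil .$$

Interior point methods (IPMs) have given the best general bounds for this problem since Karmarkar's work [5]. Partial updating leads to $O(n^3L)$ operations [22]. Cohen, Lee and Song [6] reached the matrix multiplication time then known. Jiang, Kyng and Zöcklein [7] obtained $n^{\omega+o(1)}$ operations per bit of accuracy for every value of the matrix multiplication exponent $\omega$, for which the current bound is $9/4$ [19].

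A second line of work removes $L$ from the bound. It starts with Tardos [8] and with Vavasis and Ye [9]. Dadush, Natura and Végh [10] need $mn^{\omega+1+o(1)}\log(n+\bar\chi_A^*)$ operations, where $\bar\chi^*_A$ is a condition measure that involves all bases of $A$. The method of [11] spends matrix multiplication time on each nearly straight piece of the central path. A recent preprint [12] announces a strongly polynomial bound of $O(nm^2+m^{50})$.

Quantum IPMs (QIPMs) aim to make the Newton step cheaper. Apers and Gribling [4] obtain speedups when $n\gg m$. For dense problems with $m=\Theta(n)$, Mohammadisiahroudi et al. [1,2] build on [3] to propose the iteratively refined almost-exact QIPM (IR-AE-QIPM). Their main theorem gives a $2^{-3L}$-precise solution with

$$\tilde O(n^{1.5}L\kappa_0)\text{ QRAM queries}\quad\text{and}\quad O(n^2L)\text{ classical operations}.\tag{1}$$

Here $\kappa_0$ is the condition number of the first Newton matrix. The proof relies on the premise that all later Newton matrices have condition number $O(\kappa_0)$.

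Under that premise, we replace (1) by

$$\text{no QRAM queries}\quad\text{and}\quad\tilde O\big(n^{2.367}\log(n\kappa_0)\big)\text{ classical operations}.\tag{2}$$

Since $L>mn$, the whole cost (2) is below the query count in (1). For $m=\Theta(n)$, the two bounds in (1) are of order at least $n^{3.5}\kappa_0$ and $n^4$. To our knowledge, no subcubic bound independent of $L$ was known for this class of problems.

Standard finite termination [17] does not give (2). It waits until the positive coordinates of both $x^*$ and $s^*$ can be recognized, and good conditioning does not bound these from below. Our method passes over uninformative scales of the objective and spends about $n^{1.367}$ operations per step, which is less than one matrix-vector product.

Several ingredients come from earlier work:

- Lazily updated scalings are due to Karmarkar [5].
- Removing variables that are certified to be small follows Tardos [8] and Chubanov [13].
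- Handling such removals through a dual potential is inspired by [14].
- Delayed matrix updates come from [15,6], and sketches of the slack vector from [16].
- Our initialization and final projection adapt [9] and [17].

The new element is a potential function built from quadratic models of the logarithm. It pays for both the iterations and the matrix updates, and its range does not depend on the objective.

We count exact real arithmetic operations, comparisons and square roots at unit cost, as is customary for bounds independent of $L$. We do not bound bit complexity. We write $e$ for the all-ones vector, $Z=\operatorname{diag}(z)$, and $\|\cdot\|$ for the Euclidean norm. Products and quotients of vectors are taken coordinatewise. In our bounds, $\tilde O(g)=O(g\operatorname{polylog}g)$.

Section 2 defines our condition number and relates it to the Newton systems of [1]. Section 3 presents the method, its implementation and its total complexity. Section 4 concludes.

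## 2 Conditioning of the Newton Systems

For a subspace $W\subseteq\mathbb R^n$, let $\mathrm{LO}(W,d,g)$ denote the problem

$$\min\{g^Tz:\ z\in d+W,\ z\ge0\}.$$

Its dual is $\mathrm{LO}(W^\perp,g,d)$. Feasible solutions $z$ and $q$ of the two problems are both optimal exactly when $z^Tq=0$. If $Ad=b$, then (P) is $\mathrm{LO}(\ker A,d,c)$, and (D), written in terms of $s$, is $\mathrm{LO}(\operatorname{range}A^T,c,d)$.

For nonzero $z\ge0$, put

$$\kappa_W(z)=\sup_{0\ne u\in W^\perp}\frac{\|z\|_\infty\|u\|}{\|Zu\|}\in[1,\infty].$$

Our condition number is

$$\kappa=\min\Big\{\inf_{x^*}\kappa_{\ker A}(x^*),\ \inf_{s^*}\kappa_{\operatorname{range}A^T}(s^*)\Big\},$$

where $x^*$ and $s^*$ range over the optimal solutions. By strict complementarity, $\kappa$ is finite exactly when at least one of (P) and (D) has a unique optimum. As an example, the cube given by $A=[I\ I]$ and $b=e$ has $\kappa\le\sqrt2$ for every $c$, however small the reduced costs are.

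The quantum solver of [1] inverts the matrices

$$M(s)=\begin{bmatrix}S^2&A^T\\A&0\end{bmatrix}.$$

Iterative refinement multiplies $s$ by a scalar $\nabla>0$, and a short Newton step changes each coordinate by a factor of at most two. The following lemma therefore applies to the last matrix that is inverted.

**Lemma 1.** *Let the data be integers. Let $s>0$ satisfy $\|s-s^*\|_\infty\le2^{-2L}$ for an optimal slack $s^*$, and let $\nabla s/2\le\tilde s\le2\nabla s$ for some $\nabla>0$. If $M(\tilde s)$ has condition number $\Lambda\le2^L$, then*

$$\kappa\le\kappa_{\operatorname{range}A^T}(s^*)\le8\sqrt\Lambda .$$

*Proof.* Let the columns of $Q$ be an orthonormal basis of $\ker A$. The upper left block of $M(\tilde s)^{-1}$ is $Q(Q^T\tilde S^2Q)^{-1}Q^T$, and $\|M(\tilde s)\|\ge\|\tilde s\|_\infty^2$. Hence $\Lambda\ge\|\tilde s\|_\infty^2/\lambda_{\min}(Q^T\tilde S^2Q)$, which gives

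$$\|Su\|\ge\frac{\|s\|_\infty}{4\sqrt\Lambda}\|u\|\qquad(u\in\ker A).$$

By Cramer's rule, $\ker A$ is spanned by integer vectors $w$ with $\|w\|_1\le n\prod_{i,j}(1+|a_{ij}|)\le2^L$. One of them has $c^Tw\ne0$, so $|w^Ts^*|=|c^Tw|\ge1$. Thus $\|s^*\|_\infty\ge2^{-L}$.

Our assumptions imply $L\ge8$. Therefore $\|s-s^*\|_\infty\le\|s^*\|_\infty/(16\sqrt\Lambda)$, and in particular $\|s\|_\infty\ge\frac34\|s^*\|_\infty$. For $u\in\ker A$ we obtain

$$\|S^*u\|\ge\Big(\frac3{16}-\frac1{16}\Big)\frac{\|s^*\|_\infty}{\sqrt\Lambda}\|u\|.\qquad\square$$

Rescaling the block $A$ inside $M$ does not affect the proof.

The lemma also shows that the premise behind (1) restricts the instance. If (P) has two optimal solutions, their difference $u$ satisfies $S^*u=0$, and so $\Lambda>2^L$. For example, $\min\{x_n:e^Tx=1,\ x\ge0\}$ with $n\ge3$ has this property, although $\kappa_0$ is polynomial in $n$ at the central point $s=(1,\dots,1,2)$. We therefore read $\kappa_0$ as the proof of (1) uses it, namely as a bound on the condition numbers of the matrices that are inverted. We do not claim a bound in terms of the starting point alone.

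The normal equations used in [3] control $\kappa$ as well. Scale the columns of $A$ to unit length, which leaves $AS^{-2}A^T$ unchanged. Then $\|A\|^2\le n$ and $\|x\|_\infty^2\le\lambda_{\max}(AX^2A^T)$, so $\kappa_{\ker A}(x)^2\le n\operatorname{cond}(AX^2A^T)$. On the central path, $AS^{-2}A^T=\mu^{-2}AX^2A^T$. Hence, for the scaled problem, $\kappa^2\le n\lim_{\mu\to0}\operatorname{cond}(AS^{-2}A^T)$.

## 3 The Freezing IPM

We first treat an auxiliary problem, for which we reuse the letters $x$ and $s$. Let $V\subseteq\mathbb R^N$ be a subspace orthogonal to $e$, let $p>0$, and put $R=e^Tp$. We minimize $f^Tx$ over the polytope

$$P=\{x\in p+V:\ x\ge0\}.$$

The method keeps a set $J$ of live indices. A variable that becomes small is *frozen* at its current value and leaves $J$. Define

$$\begin{aligned}
P(x,J)&=\{z\in P:\ z_j=x_j\text{ for }j\notin J\},\\
V_J&=\{w_J:\ w\in V,\ w_j=0\text{ for }j\notin J\},\\
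U_J&=\{u_J:\ u\in V^\perp\},\\
C_J&=\{\eta f_J+u:\ \eta\ge0,\ u\in U_J\}.
\end{aligned}$$

The spaces $V_J$ and $U_J$ are orthogonal complements in $\mathbb R^J$.

Besides $x\in P$, the method keeps a dual vector $s$ with $s_J\in C_J$, and positive *anchors* $a$ that approximate $s$. We always write $t=s/a$. Near $a_j$, we replace $\log s_j$ by a quadratic model. Put

$$h(t)=-t^2+3t-2,\qquad\psi(s,a,x)=\log a+h(s/a)-xs .$$

Two vectors in $\mathbb R^J$ determine each step:

$$\hat s=\arg\max_{\sigma\in C_J}\sum_{j\in J}\psi(\sigma_j,a_j,x_j),\qquad v=\arg\min_{\sigma\in f_J+U_J}\|\sigma/a\| .$$

All assignments and norms in the loop below concern live coordinates only. Frozen coordinates keep their last values of $x_j$, $s_j$ and $a_j$. The integer $k$ matters only for the implementation.

**Algorithm 1: Freezing IPM**

*Input:* $V,p,f$, a threshold $0<\delta\le\min_jp_j$, and an integer $k\ge1$.

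Set $\varepsilon=1/20$, $J=\{1,\dots,N\}$, $x=p$ and $s=a=e/R$. For $i=1,2,\dots$ do the following.

1. Compute $\hat s$, $v$ and $\ell=\|(\hat s-s)/a\|$.
2. If $\ell>\varepsilon$, set $s\gets s+(\varepsilon/\ell)(\hat s-s)$.
3. If $\ell\le\varepsilon$, *recenter* by setting $s\gets\hat s$ and then $x\gets(3e-2t)/a$. Then execute the first case that applies.
   - (a) If some live $j$ has $a_j>1/\delta$, remove all such indices from $J$.
   - (b) If $v=0$, return $(x,J)$.
   - (c) Set $s\gets s+\varepsilon v/\|v/a\|$ and then $x\gets(3e-2t)/a$.
4. If $k$ divides $i$, *reset* $a_j\gets s_j$ for every live $j$ with $|t_j-1|>\varepsilon$. Otherwise, do so for every live $j$ with $|t_j-1|>2\varepsilon$.

**Theorem 1.** *For every objective $f$, Algorithm 1 stops after $O(N\log(4NR/\delta))$ iterations and individual anchor resets. Throughout, $x\in P$ and $x>0$. Moreover:*

1. *Immediately after a recentering, every $z\in P(x,J)$ with $f^Tz\le f^Tx$ satisfies $z_J\le2Nx_J$.*
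2. *Every frozen coordinate satisfies $x_j\le2\delta$.*
3. *On termination, $f_J\in U_J$.*

#### Proof of Theorem 1

*Invariants.* Initially $s\in V^\perp$. Steps 2 and 3 preserve $s_J\in C_J$, since $C_J$ is a convex cone containing $v$, and restriction to a smaller set $J'$ maps $C_J$ into $C_{J'}$.

Each iteration starts with $|t_j-1|\le2\varepsilon$ on $J$. Steps 2 and 3 move $t$ along a path of Euclidean length at most $2\varepsilon$. Hence $t_j\in[0.8,1.2]$ at all times. Whenever $x=(3e-2t)/a$ on $J$, it follows that

$$0.6\le a_jx_j\le1.4,\qquad0.72\le s_jx_j\le1.12\qquad(j\in J).\tag{3}$$

Put $\hat x=(3e-2\hat s/a)/a$. The function that $\hat s$ maximizes has gradient $\hat x-x_J$ at $\hat s$. The optimality conditions over the cone $C_J$ give

$$\hat x-x_J\in V_J,\qquad\hat s^T(\hat x-x_J)=0.\tag{4}$$

The optimality condition for $v$ is $v/a^2\in V_J$, and Step 3(c) changes $x_J$ by a multiple of this vector. Together with (3) and (4), this shows that $x$ stays positive and in $P$.

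*The three properties.* Write $s_J=\eta f_J+u$ after a recentering. For $z$ as in Property 1,

$$s_J^T(z_J-x_J)=\eta f^T(z-x)\le0.$$

By (3), $s_jz_j\le1.12N$, and hence $z_j\le2Nx_j$. Property 2 follows from (3) and $a_j>1/\delta$. Property 3 restates $v=0$.

*A lower bound on $x$.* We claim that every iteration starts with $x_j\ge\delta/2$ for all live $j$. This holds initially. Only Step 3 changes $x$. After that step, every live index has $a_j\le1/\delta$, and hence $x_j\ge0.6\delta$.

During a recentering, (3) and (4) give $\hat s_jx_j\le\hat s^T\hat x\le1.12N$. Thus $\hat x_j\ge x_j/(2N)$. Consequently,

$$x_j\ge\frac{\delta}{4N}\quad\text{for all }j\text{, live or frozen, at all times.}\tag{5}$$

*The range of the potential.* Define

$$\Psi=\sum_{j=1}^N\psi(s_j,a_j,x_j).$$

The function $\log t-h(t)$ vanishes at $1$ and has derivative $(2-1/t)(t-1)$. Therefore

$$\log t-h(t)\ge\tfrac38(t-1)^2\qquad(0.8\le t\le1.2).\tag{6}$$

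It follows that $\psi(s_j,a_j,x_j)\le\log s_j-x_js_j\le-\log x_j-1$. By (5), $\Psi\le N\log(4N/\delta)-N$. The initial value is $-N\log R-1$, so $\Psi$ never exceeds its initial value by more than $N\log(4NR/\delta)$.

*The growth of the potential.* We consider each operation in turn.

- **Step 2.** As a function of $t_J$, the potential is a quadratic with Hessian $-2I$. The point $\hat s$ maximizes it over a convex set containing $s_J$, so a full step would gain at least $\ell^2$. By concavity, the damped step gains at least $(\varepsilon/\ell)\ell^2\ge\varepsilon^2$.

- **Recentering.** Moving to $\hat s$ does not decrease $\Psi$. Replacing $x_J$ by $\hat x$ then leaves $\Psi$ unchanged, by (4).

- **Step 3(a).** The potential is unchanged. This step occurs at most $N$ times.

- **Step 3(c).** Both before and after the step, each live term equals $\log a_j+t_j^2-2$. Write $s_J=\eta v+u$ with $\eta\ge0$ and $u\in U_J$, and put $\lambda=\varepsilon/\|v/a\|$. Since $u\perp v/a^2$, the gain is
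$$\|t+\lambda v/a\|^2-\|t\|^2=2\lambda\eta\|v/a\|^2+\varepsilon^2\ge\varepsilon^2.$$

- **A reset.** Resetting $a_j$ gains $\log t_j-h(t_j)\ge3\varepsilon^2/8$, by (6).

So $\Psi$ never decreases. Every reset, and every iteration apart from at most $N+1$, increases it by an absolute constant. The bound follows. $\square$

### 3.1 Linear Algebra Subroutine

We use three known results.

- **Rectangular multiplication** (Uznański [18], extending [19]). For $1/2\le\rho\le1$, an $N\times N^\rho$ matrix and an $N^\rho\times N$ matrix can be multiplied in $N^{1+\rho+1/(4\rho)+o(1)}$ operations.

- **Linear algebra** [21]. For matrices of order at most $N$, kernels, inverses and minimum-norm solutions of linear systems can be computed in $N^{\omega+o(1)}$ operations. Inconsistency is detected at the same cost.

- **CountSketch** [20]. For an integer $B\ge1$ and $0<\phi<1/2$, there is a random linear map on $\mathbb R^N$ with $O(B\log(N/\phi))$ rows and the following property. For each fixed $\Delta$, with probability at least $1-\phi$, all coordinates of $\Delta$ can be estimated from its image with error at most $\|\Delta\|/\sqrt B$. Applying the map and computing the estimates take $O((N+B)\log(N/\phi))$ operations.

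**Theorem 2.** *Let $T=N\log(4NR/\delta)$. Given a basis of $V^\perp$, Algorithm 1 can be executed, for a suitable $k$, in each of the following ways:*

1. *deterministically in $O(N^2T)$ operations, without fast matrix multiplication;*
2. *deterministically in $N^{1.5+o(1)}T$ operations;*
3. *in $O(N^{1.367}T\log T)$ operations, with success probability at least $9/10$.*

*Proof.* We express the steps through one matrix, maintain that matrix implicitly, and then show how to find the indices needed in Step 4.

*Formulas for the steps.* On $J$, put $D=\operatorname{diag}(a)^{-2}$. Let the columns of $G$ be a basis of $U_J$, and put

$$K=G(G^TDG)^{-1}G^T,$$

with $K=0$ if $U_J=\{0\}$. Then $KD$ is the $D$-orthogonal projector onto $U_J$.

With $w=(3e/a-x_J)/2$, the vector $\hat s$ maximizes $2w^T\sigma-\sigma^TD\sigma$ over $C_J=U_J+\mathbb R_+v$. Since $v$ is $D$-orthogonal to $U_J$,

$$v=f_J-KDf_J,\qquad\hat s=Kw+\frac{\max\{0,w^Tv\}}{v^TDv}\,v.\tag{7}$$

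The last term is omitted when $v=0$.

If a reset changes $D_{jj}$ by $\beta$, the Sherman–Morrison formula gives

$$K\gets K-\frac{\beta}{1+\beta K_{jj}}(Ke_j)(Ke_j)^T,\tag{8}$$

where $e_j$ is the $j$th unit vector.

We process freezes one index at a time. If $D_{jj}K_{jj}<1$, then $e_j\notin U_J$, so $G$ keeps full column rank without row $j$. We apply (8) with $\beta=-D_{jj}$ and discard row and column $j$. If $D_{jj}K_{jj}=1$, then $e_j\in U_J$ and the projector splits off coordinate $j$. In this case we only discard row and column $j$.

*Phases.* Call an iteration a *checkpoint* if its number is divisible by $k$. The initialization also counts as a checkpoint. Let $\Delta$ be the sum of the increments of $t$ made in Steps 2 and 3 since the last checkpoint.

Fix an integer $1\le r\le N$ and divide the execution into phases. An index is *touched* once it has been reset or frozen in the current phase. A phase ends as soon as $r$ indices have been touched. Any pending resets or freezes are carried over to the next phase.

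At the start of a phase, all vectors and the matrix $K$ are known explicitly. We drop the frozen coordinates and change units by

$$(s,f,x,K)\mapsto(s/a,\ f/a,\ ax,\ D^{1/2}KD^{1/2}).$$

Now $a=e$, and $K$ is an orthogonal projector $\Pi$. The algorithm is invariant under this change, except for the test in Step 3(a). For that test we keep the unscaled anchors in a separate array.

Let $Y$ have the columns $y$ and $\Pi y$, where $y$ runs over the values of $e,f,s,x,\Delta$ at the start of the phase and over the vectors $e_j$ for touched $j$. We store $Y$ and $Y^TY$. Touching a new index costs $O(N)$, because every new inner product is an entry of a stored column.

Vectors are padded with zeros at indices frozen during the phase. The range of $Y$ is invariant under $\Pi$. It is also invariant under every diagonal matrix that equals one at the untouched indices. These matrices include $D$, $\operatorname{diag}(e/a)$ and the restriction to $J$.

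We represent each vector as $Y\alpha$, using $O(r)$ coefficients. We represent $K$ as the live block of $\Pi+YHY^T$, starting from $H=0$. Reading one coordinate of a vector then costs $O(r)$. Each of the following costs $O(r^2)$:

- an inner product;
- multiplication by one of the above diagonal matrices, done by correcting the touched coordinates;
- multiplication by $\Pi$ or $K$;
- the update (8), which is a rank-one update of $H$.

By (7), all vectors that the algorithm computes stay in the range of $Y$. Thus an iteration, a reset or a freeze costs $O(r^2+N)$, apart from the search in Step 4.

At the end of a phase, we form the vectors and $\Pi+YHY^T$ explicitly. This costs $O(\mathcal M)$, where $\mathcal M\ge N^2$ is the cost of multiplying an $N\times r$ matrix by an $r\times N$ matrix. By Theorem 1, there are $O(T/r)$ phases.

*The search in Step 4.* At a checkpoint we compute all of $t$, in $O(Nr)$ operations. Afterwards, $|t_j-1|\le\varepsilon$ for every live $j$.

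Between checkpoints, an index that needs a reset has either been reset since the last checkpoint or satisfies $|\Delta_j|>\varepsilon$. Consider the sum of the coordinatewise absolute values of the increments that make up $\Delta$. This vector has norm at most $2\varepsilon k$, and it exceeds $\varepsilon$ at every index of the first kind. So there are at most $4k^2$ such indices, and we keep them in a list.

To find indices of the second kind, we use CountSketch with $B=64k^2$. Since $\|\Delta\|\le2\varepsilon k$, the error is at most $\varepsilon/4$. We select the indices whose estimate exceeds $\varepsilon/2$ in absolute value. These include all indices of the second kind. Each selected index has $|\Delta_j|>\varepsilon/4$, so there are at most $64k^2$ of them. We then evaluate $t_j$ exactly at all live indices that are listed or selected.

Each column of $Y$ is sketched when it is created. The sketch of $\Delta$ is the corresponding linear combination of these sketches. The search therefore costs $O((N+k^2r)\log(N/\phi))$ per iteration.

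Algorithm 1 is deterministic, so its vectors $\Delta$ are fixed before the sketch is drawn. Take $\phi$ to be a sufficiently small constant multiple of $1/T$. By a union bound, all estimates are accurate with probability at least $9/10$. In that event, the implementation reproduces Algorithm 1 exactly. We abort a run that exceeds its operation budget or meets an undefined operation.

*Choice of parameters.* The initial matrix $K$ costs $N^{\omega+o(1)}$, which is within all the claimed bounds. Up to the factor $\log T$ from sketching, the remaining cost is

$$O\Big(T\Big(r^2+N+k^2r+\frac{Nr}{k}+\frac{\mathcal M}{r}\Big)\Big).$$

For $k=1$, no sketch is needed. Taking $r=1$ proves Part 1, and taking $r=\lceil N^{1/2}\rceil$ proves Part 2.

For Part 3, take $k=\lceil N^{1/3}\rceil$ and $r=\lceil N^\rho\rceil$ with $\rho=(1+\sqrt3)/4$. Then

$$\frac23+\rho<2\rho=1+\frac1{4\rho}=\frac{1+\sqrt3}{2}<1.367.\qquad\square$$

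### 3.2 Initialization and Exact Termination

We now apply Algorithm 1 to $\mathrm{LO}(W,d,g)$, which stands for either (P) or (D). Replace $d$ by its projection onto $W^\perp$, and scale the data so that $\|d\|=\|g\|=1$. These operations only multiply the optimal solutions by known positive constants.

**Algorithm 2: Exact Freezing IPM**

*Input:* $W,d,g$ and a guess $\bar\kappa\ge1$.

1. Put $N=2n+1$, $R=10n\bar\kappa$ and $\delta=1/(40Nn\bar\kappa)$. Define
$$P=\{(z,z',\xi)\ge0:\ z-z'\in d+W,\ e^Tz+e^Tz'+\xi=R\},$$
$$p=(d+2e,\ 2e,\ R-e^Td-4n),\qquad f=(g,\ 3\bar\kappa e-g,\ 0).$$
2. Run Algorithm 1. Let $x=(z,z',\xi)$ and $J$ be its output, and put $I=J\cap\{1,\dots,n\}$.
3. Find $q\in g+W^\perp$ with $q_I=0$.
4. Let $\tilde z$ equal $z$ on $I$ and zero elsewhere. Find the minimum-norm $\theta$ such that $z^{\rm out}=\tilde z+\tilde Z\theta$ lies in $d+W$.
5. If both systems are solvable and $z^{\rm out},q\ge0$, return $(z^{\rm out},q)$. Otherwise, reject.

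Any returned pair is feasible and complementary, and hence optimal. Algorithm 1 applies for every guess, because $p\ge e$ and the direction space $V$ of $P$ satisfies

$$V^\perp=\{(u,-u,0)+\tau e:\ u\in W^\perp,\ \tau\in\mathbb R\}.\tag{9}$$

We need two lemmas to show that a large enough guess is accepted.

**Lemma 2.** *Suppose that $\|Zu\|\ge\sigma\|u\|$ for all $u\in W^\perp$, where $\sigma>0$. Then for every $w\in\mathbb R^n$ there is a $\theta$ with $Z\theta\in w+W$ and $\|\theta\|\le\|w\|/\sigma$.*

*Proof.* Let the columns of $Q$ be an orthonormal basis of $W^\perp$. The matrix $Q^TZ$ has full row rank, and its singular values are at least $\sigma$. Take $\theta=(Q^TZ)^+Q^Tw$. $\square$

**Lemma 3.** *Suppose that some optimal $z$ has $\kappa_W(z)\le\bar\kappa$, and put $\sigma_0=1/(\sqrt n\,\bar\kappa)$. Then every dual optimal $q^*$ satisfies $\|q^*\|\le2\bar\kappa$. Moreover, there is an optimal $z^*$ with*

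$$\|z^*\|_\infty\le3\bar\kappa,\qquad\|Z^*u\|\ge\sigma_0\|u\|\quad(u\in W^\perp).$$

*Proof.* Put $\sigma=\|z\|_\infty/\bar\kappa$, so that $\|Zu\|\ge\sigma\|u\|$ on $W^\perp$. Since $\|z\|\ge\|d\|=1$, we have $\sigma\ge\sigma_0$.

From $Zq^*=0$ and $q^*-g\in W^\perp$, we get $\sigma\|q^*-g\|\le\|Zg\|\le\|z\|_\infty$. Hence $\|q^*\|\le1+\bar\kappa\le2\bar\kappa$.

If $\sigma\le2$, take $z^*=z$. Otherwise, Lemma 2 gives a $\theta$ with $Z\theta\in d+W$ and $\|\theta\|\le1/\sigma$. Put

$$z^*=\frac2\sigma z+\Big(1-\frac2\sigma\Big)Z\theta\in d+W.$$

Then $z/\sigma\le z^*\le3z/\sigma$. So $z^*$ is feasible and has the same support as $z$, which makes it optimal. It satisfies $\|z^*\|_\infty\le3\bar\kappa$ and $\|Z^*u\|\ge\|u\|$ on $W^\perp$. $\square$

**Theorem 3.** *If some optimal $z$ has $\kappa_W(z)\le\bar\kappa$, then Algorithm 2 returns an exact primal-dual optimal pair.*

*Proof.* Take $z^*$, $q^*$ and $\sigma_0$ from Lemma 3, and note that $\delta=\sigma_0/(40N\sqrt n)$. Put

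$$I^*=\{j:\ z_j^*>8N\delta\},$$

and let $\bar z$ equal $z^*$ on $I^*$ and zero elsewhere. Since $8N\delta\le\sigma_0/2$,

$$\|\bar Zu\|\ge\frac{\sigma_0}2\|u\|\qquad(u\in W^\perp).\tag{10}$$

Because $g-q^*\in W^\perp$, the objective on $P$ differs by a constant from

$$(q^*)^Tz+(3\bar\kappa e-q^*)^Tz'.\tag{11}$$

All coefficients in (11) are nonnegative. They vanish on $I^*$ and on the last coordinate, which has index $N$.

*No index of $I^*\cup\{N\}$ is ever frozen.* Consider a recentering at which all these indices are still live. Let $(\varphi,\varphi',0)$ equal $x$ on the frozen indices and zero elsewhere. By Property 2 of Theorem 1, the vector

$$w=z^*-\bar z-\varphi+\varphi'$$

has $\|w\|_\infty\le9N\delta$. By Lemma 2 and (10), there is a $\theta$ with $\bar Z\theta\in w+W$ and

$$\|\theta\|\le18N\sqrt n\,\delta/\sigma_0<\tfrac12.$$

Define

$$x^\circ=(\bar z+\bar Z\theta+\varphi,\ \varphi',\ \xi^\circ),$$

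where $\xi^\circ$ makes the coordinates sum to $R$. The first two blocks are nonnegative, and their difference lies in $z^*+W$. Their coordinates sum to at most $4.5n\bar\kappa+4n\delta\le R/2$. So $x^\circ\in P(x,J)$ and $\xi^\circ\ge R/2$.

The live coordinates of $x^\circ$ contribute zero to (11). Hence $f^Tx^\circ\le f^Tx$, and Property 1 gives

$$x_j\ge\frac{z_j^*}{4N}>2\delta\quad(j\in I^*),\qquad x_N\ge\frac R{4N}>2\delta.\tag{12}$$

By Property 2, none of these indices is frozen in this iteration. The claim follows by induction, and (12) holds in particular on termination.

*The dual solution.* By Property 3 and (9), there are $u\in W^\perp$ and $\tau$ such that $f-(u,-u,0)-\tau e$ vanishes on $J$. Since $N\in J$, we have $\tau=0$. With $q=g-u$, this says that $(q,\ 3\bar\kappa e-q,\ 0)$ vanishes on $J$. In particular, the system in Step 3 is solvable.

For any solution $q$ of that system, $q-q^*$ lies in $W^\perp$ and vanishes on $I^*\subseteq I$. By (10), $q=q^*\ge0$. Since $3\bar\kappa e-q^*>0$, every coordinate of $z'$ must be frozen.

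*The primal solution.* Modulo $W$, the vector $d-\tilde z$ equals $z-\tilde z-z'$. Only frozen coordinates contribute to the latter, so its norm is at most $2\sqrt n\,\delta$.

By (12), $\tilde z\ge\bar z/(4N)$. With (10), this gives $\|\tilde Zu\|\ge\sigma_0\|u\|/(8N)$ on $W^\perp$. By Lemma 2, the system in Step 4 is solvable and

$$\|\theta\|\le16N\sqrt n\,\delta/\sigma_0<1.$$

Hence $z^{\rm out}\ge0$, and the algorithm accepts. $\square$

### 3.3 Total Complexity

We can now state the main result.

**Theorem 4.** *Suppose that $\kappa<\infty$. Given only $A$, $b$ and $c$, a classical algorithm computes exact optimal solutions of (P) and (D) using*

$$\tilde O\big(n^{2.367}\log(n\kappa)\big)$$

*arithmetic operations in expectation. Its output is always correct. A deterministic version uses $n^{2.5+o(1)}\log(n\kappa)$ operations, or $O(n^3\log(n\kappa))$ without fast matrix multiplication.*

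*Proof.* For $i=0,1,2,\dots$, run Algorithm 2 with $\bar\kappa=n^{2^i}$ on both (P) and (D). Stop at the first acceptance, undo the scalings, and recover $y$ from $A^Ty=c-s$. An accepted pair is optimal even if a sketch has failed.

Round $i$ has $T=O(n2^i\log n)$ in Theorem 2. Outside Algorithm 1, it needs a constant number of kernel computations and linear solves, at cost $n^{\omega+o(1)}$.

Let $i_0$ be the first round with $\bar\kappa>\kappa$. Then $2^{i_0}\log n=O(\log(n\kappa))$. By Theorem 3, the deterministic versions stop by round $i_0$. Their costs form a geometric series, which gives the stated bounds.

In the randomized version we draw a fresh sketch for each run. Every round $i\ge i_0$ then succeeds with probability at least $9/10$. So round $i_0+j$ is reached with probability at most $10^{-j}$. Its cost bound is $O((j+1)2^j)$ times that of round $i_0$. Summing over $j$ completes the proof. $\square$

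Combining Theorem 4 with Lemma 1 gives the comparison with [1].

**Corollary 1.** *Let $\Lambda$ be the condition number of a final Newton matrix as in Lemma 1. If $\Lambda\le2^L$, then (P) and (D) can be solved exactly in $\tilde O(n^{2.367}\log(n\Lambda))$ expected classical operations. In particular, $\Lambda=O(\kappa_0)$ gives the bound (2).*

In the remaining case, $\Lambda>2^L$, the query bound of the quantum solver is exponential in $L$. The known classical cost $n^{\omega+o(1)}L$ is then already within the bound of Corollary 1.

Table 1 compares the results.

**Table 1.** Complexity of solving dense LO problems with $m=\Theta(n)$, exactly or to precision $2^{-\Theta(L)}$.

| Algorithm | QRAM queries | Classical operations |
|---|---|---|
| IPM with partial updates [22] | none | $O(n^3L)$ |
| Long-step IPM [7] | none | $n^{2.25+o(1)}L$ |
| Variable fixing [10] | none | $n^{4.25+o(1)}\log(n+\bar\chi_A^*)$ |
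| Strongly polynomial method [12] | none | $O(n^{50})$ |
| Quantum dual barrier method [3] | $\tilde O(n^{1.5}L\kappa_0)$ | $O(n^{2.5}L)$ |
| IR-AE-QIPM [1,2] | $\tilde O(n^{1.5}L\kappa_0)$ | $O(n^2L)$ |
| **Theorem 4, no fast multiplication** | none | $O(n^3\log(n\kappa))$ |
| **Theorem 4, deterministic** | none | $n^{2.5+o(1)}\log(n\kappa)$ |
| **Theorem 4, randomized** | none | $\tilde O(n^{2.367}\log(n\kappa))$ |

*Note.* Here $L=\Omega(n^2)$, and the classical bounds are evaluated with $\omega\le9/4$. The quantum rows presuppose that all Newton matrices have condition number $O(\kappa_0)$. Even without fast matrix multiplication, our operation count is below their query counts.

## 4 Conclusions

The conditioning that makes the almost-exact QIPM efficient also permits a faster classical algorithm. That algorithm is exact and needs no initial point. Its operation count is independent of the input length and logarithmic in the condition number. In the arithmetic model, the scaling $n^2L$ is therefore not optimal for well-conditioned problems.

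Three questions remain open. First, our analysis uses exact real arithmetic, and a finite-precision version would need its own error analysis. Second, Theorem 4 gives no bound when both (P) and (D) have multiple optima, a case in which the Newton matrices of [1] become exponentially ill-conditioned. Third, the exponent $2.367$ comes from maintaining a projection under adaptive rank-one updates, and we do not know whether it can be lowered to $\omega$.
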